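# IDENTIFIABILITY AND ESTIMATION OF BIVARIATE MIXTURES USING COPULAS AND SHAPE-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of parametric copulas with nonparametric marginals are used to cluster bivariate data, but it has not been known whether the distribution of the data determines the clusters. With independent coordinates it does not. We prove that dependence changes the answer.

Consider a finite mixture of Gaussian, t, Clayton, Gumbel and Joe copulas, whose marginal densities are only assumed to be continuous and positive on intervals. Exclude independence, zero correlation, even degrees of freedom, and Clayton parameters that are negative or reciprocals of integers. If the copulas are distinct, or the marginals satisfy a no-tie condition, then the number of components, the weights, the copulas and all marginals are determined. For the Frank copula this is false, even with log-concave marginals. For generic marginals, the shortest representation is unique for all copulas with positive analytic densities, provided that at most one is the independence copula.

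For log-concave marginals and compact parameter sets, an estimator without a bandwidth consistently recovers every such identified mixture. For Gaussian copulas, under two nondegeneracy conditions on a compact rectangle, it estimates the weights and correlations at rate $n^{-1/2}$ and each cluster density on that rectangle at rate $n^{-2/5}$.

## 1 Introduction

### 1.1 Motivation

Boonpatcharanon [2019] estimates a multivariate density by joining univariate log-concave marginals with a parametric copula. Under regularity conditions, that thesis obtains the rate $n^{-1/2}$ for the copula parameter and $n^{-2/5}$ for the density. These results concern one population, whereas the main application is clustering. There, following Chang and Walther [2007], the data are modelled by a bivariate mixture

$$H(x,y)=\sum_{j=1}^k\pi_j\,C_j\big(F_j(x),G_j(y)\big). \tag{1.1}$$

The copulas $C_j$ are Gaussian in the simulations and Frank in the analysis of the Wisconsin breast cancer data.

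The clusters can be estimated only if $H$ determines the terms of (1.1). A univariate mixture of log-concave densities can usually be split in many ways, so the marginals of $H$ do not suffice. A second coordinate that is independent of the first within each cluster does not suffice either. We show that the dependence inside the clusters supplies the missing information.

### 1.2 Identifiability of mixtures

**Parametric mixtures.** Yakowitz and Spragins [1968] proved that finite multivariate normal mixtures are identifiable. Marbac et al. [2014] treat Gaussian copulas with parametric marginals.

**Nonparametric mixtures.** Hall and Zhou [2003] studied two components with independent coordinates. They showed that three coordinates identify the model under a mild condition, while two coordinates typically leave a continuum of solutions. Allman et al. [2009] extended the positive result to any number of components with linearly independent marginals, again with at least three coordinates. Aragam et al. [2020] replace independence by separation of the components.

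**Semiparametric mixtures.** Algorithms for (1.1) with nonparametric marginals are given by Levine and Mazo [2022] and Levine [2025]. The latter reports that no identifiability result is available for this model. Liu [2026] proves that Gaussian, Clayton, Gumbel and Frank copulas are linearly independent. This identifies mixtures in which all components share the same marginals. In (1.1), each component has two unknown marginals of its own.

### 1.3 Our work

Table 1.1 lists the results. We assume no separation of the clusters, and Theorem 3.1 needs no bound on their number.

Table 1.1: Results for bivariate mixtures

| Copulas | Conditions | Conclusion |
|---|---|---|
| Gaussian, t, Clayton, Gumbel, Joe | rigid parameters (Table 2.1), marginals as in Section 2.1, no ties | unique representation (Theorem 3.1) |
| Frank | even with log-concave marginals | not identifiable (Theorem 3.9) |
| positive analytic density | generic marginals, at most one independence copula | unique shortest representation (Theorem 3.10) |
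| the six families | unique shortest representation, log-concave marginals, compact parameter sets | consistency (Theorem 4.1) |
| Gaussian | in addition, nonzero correlations, (R1) and (R2) | rates $n^{-1/2}$ and, on a compact rectangle, $n^{-2/5}$ (Theorem 4.2) |

Two representations of the same $H$ give a functional equation in $x$ and $y$. We show that its unknown functions may locally be taken to be analytic. The terms of the equation can then be separated algebraically. For the Gaussian and Gumbel families we use the transcendence theorem of Ax [1971]. For the t, Clayton and Joe families we use the branching of their densities.

### 1.4 Outline

Section 2 defines the model. Section 3 proves the identifiability results, and Section 4 treats estimation. Section 5 lists what remains open. The appendix states the results that we quote.

## 2 Finite mixture models with copulas

### 2.1 Definitions

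Let $\mathcal F$ be the class of distribution functions whose density is continuous and positive on an open interval, called the support, and zero elsewhere. Every distribution with a log-concave density belongs to $\mathcal F$.

A *component* is a distribution function $H_j=C_j(F_j,G_j)$ with $F_j,G_j\in\mathcal F$. Its density is $p_j=c_j(F_j,G_j)f_jg_j$, and its support is the product of the two marginal supports. A *representation* of $H$ is a finite sum (1.1) with positive weights and distinct components, regarded up to order. Intervals and rectangles are open and nonempty unless stated otherwise.

### 2.2 Copula families

Let $\mathcal C$ consist of the independence copula and the copulas in Table 2.1. These are the six families used in the thesis, without the negative Clayton parameters. All have positive real analytic densities on $(0,1)^2$.

For each family the table gives a transformation $s$ of $u$. The same transformation of $v$ is called $t$. In the coordinates $(s,t)$, the copula has density proportional to $q(s,t)$. We write $\alpha=1/\theta$ and $r=1-e^{-\theta}$. The last column defines the copulas that we call *rigid*. The independence copula is not rigid.

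Table 2.1: Copula families

| Family | $s$ | $C$ | $q(s,t)$ | Rigid when |
|---|---|---|---|---|
| Gaussian, $\rho^2<1$ | $\Phi^{-1}(u)$ | $\Phi_\rho(s,t)$ | $\exp\{-\frac{s^2-2\rho st+t^2}{2(1-\rho^2)}\}$ | $\rho\ne0$ |
| t, $\rho^2<1$, $\nu>0$ | $t_\nu^{-1}(u)/\sqrt\nu$ | | $(1-\rho^2+s^2-2\rho st+t^2)^{-1-\nu/2}$ | $\rho\neq0$, $\nu/2\notin\mathbb N$ |
| Clayton, $\theta>0$ | $u^{-\theta}-\frac12$ | $(s+t)^{-\alpha}$ | $(s+t)^{-2-\alpha}$ | $\alpha\notin\mathbb N$ |
| Gumbel, $\theta>1$ | $(-\log u)^\theta$ | $e^{-(s+t)^\alpha}$ | $e^{-(s+t)^\alpha}(s+t)^{\alpha-2}\{\alpha(s+t)^\alpha+1-\alpha\}$ | always |
| Joe, $\theta>1$ | $1-(1-u)^\theta$ | $1-(1-st)^\alpha$ | $(1-st)^{\alpha-2}(1-\alpha st)$ | always |
| Frank, $\theta\ne0$ | $(1-e^{-\theta u})/r$ | $-\alpha\log(1-rst)$ | $(1-rst)^{-2}$ | never |

Let $\phi$ denote the Archimedean generator. It is $u^{-\theta}-1$ for Clayton, $(-\log u)^\theta$ for Gumbel, and $-\log\{1-(1-u)^\theta\}$ for Joe.

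**Definition 2.1.** Fix a rigid copula. Two marginals $F,\tilde F$ are *tied* on an interval contained in both supports if, on that interval,

- $F=\tilde F$, in the Gaussian and t families;
- $\phi(\tilde F)$ is an affine function of $\phi(F)$, in the other three families.

Two components are *tied* if they have the same rigid copula and their first marginals, or their second marginals, are tied on some interval.

In particular, components with different copulas are never tied.

**Definition 2.2.** Two components *agree* on a rectangle contained in both supports if they have the same rigid copula and, on that rectangle,

- $F_j=F_l$ and $G_j=G_l$, in the Gaussian and t families;
- $H_j=H_l$, in the Gumbel and Joe families;
- $H_j/H_l$ is constant, in the Clayton family.

On a fixed interval or rectangle, both notions are equivalence relations. Components that agree have proportional distribution functions. By the formulas for $C$, their marginals are also tied on both sides of the rectangle.

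## 3 Main theorems and proofs

### 3.1 Identifiability

**Theorem 3.1.** *Consider representations with copulas in $\mathcal C$ and marginals in $\mathcal F$, and let (1.1) be one of them.*

1. *A component that has a rigid copula and is tied to no other component appears, with the same weight, in every representation of $H$.*
2. *If all $k$ components have this property, then $H$ has no other representation. If all but one have it, then $H$ has no other representation with at most $k$ components.*

Thus a mixture of distinct rigid copulas is identified whatever its marginals in $\mathcal F$ are. The proof needs several lemmas. The first allows us to replace the marginals by analytic functions.

**Lemma 3.2.** *Let $\Psi$ be real analytic on a product $U\times V$ of open Euclidean sets. Let $\gamma:I\to U$ and $\eta:J\to V$ be $C^1$ curves with $\Psi(\gamma(x),\eta(y))=0$ on $I\times J$. Then there are subintervals $I',J'$ and connected analytic submanifolds $M\supset\gamma(I')$ and $N\supset\eta(J')$ such that:*

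1. *no nonzero analytic function on $M$ vanishes on $\gamma(I')$, and likewise for $N$;*
2. *$\Psi=0$ on $M\times N$.*

*In particular, at each point of $I'\times J'$, the identity remains true for some analytic arcs with the same positions and velocities as $\gamma$ and $\eta$.*

*Proof.* Among the connected embedded analytic submanifolds of $U$ that contain $\gamma(I')$ for some subinterval $I'$, choose $M$ of least dimension. Shrink $M$ and $I'$ so that one chart covers $M$.

Suppose that a nonzero analytic function on $M$ vanishes on $\gamma(I')$. Let $d\ge1$ be the least order of a partial derivative that is nonzero at some point of this arc. Then some derivative of order $d-1$ vanishes on the arc and has nonzero gradient at that point. Its zero set is locally a submanifold of smaller dimension containing a subarc. This contradiction proves part 1.

Choose $N$ in the same way. Part 2 follows by applying part 1 to each argument of $\Psi$ in turn. The last statement holds because $\gamma'$ and $\eta'$ are tangent to $M$ and $N$. □

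Suppose that $\sum_jw_jp_j=0$ on a rectangle inside all the supports, and that the $c_j$ are analytic. Fix a point $(x_0,y_0)$ of the rectangle. The lemma applies to $\gamma=(F_j)_j$, $\eta=(G_j)_j$ and

$$\Psi(u,v)=\sum_jw_j\int_{F_j(x_0)}^{u_j}\int_{G_j(y_0)}^{v_j}c_j .$$

Differentiating along $M$ and $N$ gives

$$\sum_jw_j\,c_j(u_j,v_j)\,du_j\otimes dv_j=0\quad\text{on }M\times N. \tag{3.1}$$

For the analytic case we use the field $\mathbb M$ of germs at the origin of meromorphic functions of two complex variables $(x,y)$. Let $\mathbb K_1$ and $\mathbb K_2$ be the subfields of germs that depend only on $x$ and only on $y$. Let $\mathbb K$ be the field that they generate. Its elements are quotients of finite sums $\sum_ia_i(x)b_i(y)$.

An analytic germ $g$ is *additive* if $\partial_x\partial_yg=0$. In that case both $g$ and $e^g$ lie in $\mathbb K$. The next lemma is classical in differential algebra.

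**Lemma 3.3.** *Let $\mathbb E\subset\mathbb M$ be a field that contains $\mathbb C$ and is closed under $\partial_x$ and $\partial_y$. Let $e_1,\dots,e_m$ be nonzero germs whose logarithmic derivatives lie in $\mathbb E$. Put $j$ and $l$ in the same group when $e_j/e_l\in\mathbb E$. If $\sum_jr_je_j=0$ with $r_j\in\mathbb E$, then the sum over each group vanishes.*

*Proof.* Otherwise the nonzero group sums give a relation $d_1+\dots+d_n=0$ among nonzero germs with logarithmic derivatives in $\mathbb E$ and no ratio in $\mathbb E$. Take such a relation with $n$ least. Divide by $d_1$ and apply either derivative. This gives $\sum_{i\ge2}\partial(d_i/d_1)=0$, where the $i$th term is an $\mathbb E$-multiple of $d_i/d_1$. By minimality every term vanishes. Hence $d_2/d_1$ is constant, a contradiction. □

**Lemma 3.4.** *Let $Q_1,\dots,Q_r\in\mathbb K$ be analytic and positive at the origin. Let $\mathbb L=\mathbb K(Q_1^{\beta_1},\dots,Q_r^{\beta_r})$ with real $\beta_i$. If $g$ is analytic and both $g$ and $e^g$ lie in $\mathbb L$, then $g$ is additive.*

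*Proof.* Call analytic germs $z_1,\dots,z_m$ *free* if no nontrivial rational combination of them is additive. We first show that free germs satisfy

$$d:=\operatorname{trdeg}_{\mathbb K}\mathbb K(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})\ge m. \tag{3.2}$$

The $z_i$ and $e^{z_i}$ are algebraic over a field generated over $\mathbb C$ by $d$ of them, $D$ functions of $x$ and $D$ functions of $y$, for some finite $D$. Take new variables $x_1,\dots,x_n,y_1,\dots,y_n$. The $mn^2$ germs $z_i(x_a,y_b)$ and their exponentials then generate a field of transcendence degree at most $dn^2+2Dn$ over $\mathbb C$.

These germs are linearly independent over $\mathbb Q$ modulo constants, as one sees by applying each $\partial_{x_a}\partial_{y_b}$. Lemma A.1 gives $mn^2\le dn^2+2Dn$. Letting $n\to\infty$ proves (3.2).

Now choose a maximal free family $\ell=(\ell_1,\dots,\ell_a)$ among the $\log Q_i$. Extend it by members $\lambda=(\lambda_1,\dots,\lambda_b)$ of $\{\beta_i\log Q_i\}$ to a free family that is again maximal. Each $\lambda_i$ is a real combination of the $\ell$'s plus an additive germ, and each $e^{\ell_i}$ lies in $\mathbb K$. By (3.2), the $a+b$ germs $\ell,e^\lambda$ are therefore algebraically independent over $\mathbb K$. By maximality, $\mathbb L$ is algebraic over $\mathbb K(e^\lambda)$.

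Adjoining $g$ and $e^g$ does not raise the transcendence degree, so by (3.2) the family $(\ell,\lambda,g)$ is not free. Hence $g$ is a real combination $\sum c_i\ell_i$ plus an additive germ. Since $g$ is algebraic over $\mathbb K(e^\lambda)$, all $c_i$ vanish. □

**Lemma 3.5.** *Let each of $Q,\tilde Q$ be one of the irreducible polynomials*

$$1-\rho^2+s^2-2\rho st+t^2\ \ (0<\rho^2<1),\qquad s+t,\qquad 1+s+t,\qquad 1-st. \tag{3.3}$$

*Let $s,\tilde s\in\mathbb K_1$ and $t,\tilde t\in\mathbb K_2$ be nonconstant analytic germs, with $Q(s,t)$ and $\tilde Q(\tilde s,\tilde t)$ positive at the origin. Let $\beta,\tilde\beta\in\mathbb R\setminus\mathbb Z$.*

1. *We have $Q(s,t)^\beta\notin\mathbb K$.*
2. *If $Q(s,t)^\beta/\tilde Q(\tilde s,\tilde t)^{\tilde\beta}\in\mathbb K$, then $\tilde s=A(s)$ and $\tilde t=B(t)$ for Möbius maps $A,B$. Moreover, $A\times B$ maps the curve $Q=0$ in $\mathbb P^1\times\mathbb P^1$ onto the curve $\tilde Q=0$.*

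*Proof.* The germs need not continue analytically to a zero of $Q$. We therefore expand them formally, using the standard Taylor homomorphism of differential algebra.

Let $\Omega\supset\mathbb C$ be an algebraically closed field whose transcendence degree exceeds the cardinality of $\mathbb M$. Every $\mathbb C$-embedding into $\Omega$ of a subfield of $\mathbb K_i$ then extends to $\mathbb K_i$. Given $\mathbb C$-embeddings $\sigma:\mathbb K_1\to\Omega$ and $\tau:\mathbb K_2\to\Omega$, put

$$\iota\Big(\sum_ia_ib_i\Big)=\sum_i\tau(b_i)\sum_{n\ge0}\sigma\big(a_i^{(n)}\big)\frac{\xi^n}{n!}\in\Omega[[\xi]].$$

If the $a_i$ are linearly independent over $\mathbb C$, their Wronskian is nonzero, and so is its image under $\sigma$. The inner series are then linearly independent over $\Omega$. So both $\sum a_ib_i$ and the right side vanish exactly when all $b_i$ do. Thus $\iota$ is well defined and injective, and it is multiplicative by Leibniz's rule. It extends to an embedding $\mathbb K\to\Omega((\xi))$ that turns $\partial_x$ into $d/d\xi$. For nonzero $E\in\mathbb K$, the residue of $\iota(\partial_xE/E)$ is the order of $\iota(E)$, which is an integer.

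Call $(\sigma,\tau)$ a *zero* of $Q$ if $Q(\sigma s,\tau t)=0$. The elements $\sigma s$ and $\tau t$ are transcendental over $\mathbb C$, and $Q=\partial_sQ=0$ has no such solution. Also $\sigma(s')\neq0$. Hence $\iota(Q(s,t))$ has order one at a zero and order zero otherwise.

For any $\sigma$, each root of $Q(\sigma s,\cdot)$ is transcendental over $\mathbb C$, so it equals $\tau t$ for some $\tau$. In particular, zeros exist. At a zero, the logarithmic derivative of $Q(s,t)^\beta$ has residue $\beta\notin\mathbb Z$. This proves part 1.

Under the assumption of part 2, the same residue calculation shows that $Q$ and $\tilde Q$ have the same zeros. Suppose that $\tilde s\notin\mathbb C(s)$. Then there are embeddings $\sigma,\sigma^*$ that coincide on $s$ and differ on $\tilde s$. The pair $(\sigma,\tau)$ is a zero of $Q$ exactly when $(\sigma^*,\tau)$ is, so the same holds for $\tilde Q$. Hence $\tilde Q(\sigma\tilde s,\cdot)$ and $\tilde Q(\sigma^*\tilde s,\cdot)$ have the same roots.

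For each polynomial in (3.3), however, the roots in $t$ determine $s$. In the first case there are two distinct roots with sum $2\rho s$, and the other cases are immediate. This contradiction shows that $\tilde s\in\mathbb C(s)$. By symmetry $\mathbb C(\tilde s)=\mathbb C(s)$, so $\tilde s$ is a Möbius function of $s$. The same argument applies to $t$. Finally, a zero gives a generic point of both irreducible curves, so $A\times B$ maps one onto the other. □

**Proposition 3.6.** *For $j=1,\dots,m$, let $C_j\in\mathcal C$. Let $F_j(x),G_j(y)$ be real analytic germs with values in $(0,1)$ and positive derivatives. Put $H_j=C_j(F_j,G_j)$ and $p_j=\partial_x\partial_yH_j$. If $C_1$ is rigid and $p_1$ is a real linear combination of $p_2,\dots,p_m$, then $H_1$ agrees near the origin with some $H_l$, $l\ge2$.*

*Proof.* Discard terms until $p_2,\dots,p_m$ are linearly independent and all coefficients are nonzero. Then no proper part of the relation sums to zero. So whenever Lemma 3.3 applies to it, there is only one group.

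Let $s_j(x),t_j(y)$ be the transformed marginals from Table 2.1. For a t copula with $\rho=0$ we use their squares instead, so that

$$q=(st)^{-1/2}(1+s+t)^{-1-\nu/2}.$$

Write $\kappa_j=\rho_j/(1-\rho_j^2)$. Put $z_j=\kappa_js_jt_j$ for a Gaussian copula, $z_j=-(s_j+t_j)^{\alpha_j}$ for a Gumbel copula, and $z_j=0$ otherwise. By the table, all $z_j$ and $p_je^{-z_j}$ lie in one field $\mathbb L$ as in Lemma 3.4. This field is closed under differentiation. Lemma 3.3 gives $e^{z_j-z_l}\in\mathbb L$. By Lemma 3.4,

$$z_j-z_l\text{ is additive for all }j,l. \tag{3.4}$$

*Case 1: some $C_j$ is Gumbel.* Lemma 3.5 gives $z_j\notin\mathbb K$. By (3.4), no $z_l$ lies in $\mathbb K$, so all the copulas are Gumbel. Apply Lemma 3.3 over $\mathbb K$ to the germs $z_j,z_l,1$ and the relation $z_j-z_l-(z_j-z_l)\cdot1=0$. The germ $1$ is alone in its group, so $z_j=z_l$. Thus $H_j=H_l$ and

$$s_l+t_l=(s_j+t_j)^{\alpha_j/\alpha_l}.$$

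Taking the mixed derivative gives $\alpha_j=\alpha_l$. All the components therefore agree.

*Case 2: no copula is Gumbel and $C_1$ is Gaussian.* By (3.4), all the copulas are Gaussian and $\kappa_ls_l't_l'=\kappa_1s_1't_1'\neq0$. Hence $s_l$ and $t_l$ are increasing affine functions of $s_1$ and $t_1$. In the coordinates $(s_1,t_1)$, each $p_l$ is thus a bivariate normal density.

Distinct normal densities are linearly independent [Yakowitz and Spragins, 1968], and by analyticity they remain so on every open set. So the first density equals the $l$th for some $l\geq2$. Comparing parameters gives $\rho_l=\rho_1$, $s_l=s_1$ and $t_l=t_1$.

*Case 3: no copula is Gumbel and $C_1$ is t, Clayton or Joe.* Now (3.4) gives $z_l=0$ for every $l$. All logarithmic derivatives of the $p_l$ lie in $\mathbb K$, so Lemma 3.3 gives $p_l/p_1\in\mathbb K$. Rigidity and Lemma 3.5 give $p_1\notin\mathbb K$. Hence no $p_l$ lies in $\mathbb K$.

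Each $p_l$ is therefore an element of $\mathbb K$ times a noninteger power of a polynomial $Q_l(s_l,t_l)$ from (3.3). Write $(s,t)=(s_1,t_1)$. By Lemma 3.5, $s_l=A_l(s)$ and $t_l=B_l(t)$, where $A_l\times B_l$ maps $\{Q_1=0\}$ onto $\{Q_l=0\}$.

*Case 3a: $C_1$ is a t copula.* Its curve has bidegree $(2,2)$, so every $C_l$ is a t copula with $\rho_l\ne0$. The only singular point of such a curve is $(\infty,\infty)$. Hence $A_l$ and $B_l$ are affine, and they are real with positive slopes $a$ and $b$. For some constant $\lambda$,

$$Q_l(A_l(s),B_l(t))=\lambda Q_1(s,t).$$

Both quadratics have their minimum at the origin, so the intercepts vanish. The quadratic terms give $a^2=b^2=\lambda$ and $\rho_l=\rho_1$. The constant terms then give $\lambda=1$.

Thus $(s_l,t_l)=(s,t)$, and $p_l$ is proportional to $s't'Q_1^{-1-\nu_l/2}$. Distinct powers of a nonconstant function are linearly independent. So $\nu_l=\nu_1$ for some $l\ge2$, and this component agrees with the first.

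*Case 3b: $C_1$ is Clayton or Joe.* The curves have bidegree $(1,1)$. So each $C_l$ is Clayton, Joe, or t with $\rho=0$. In the local coordinates $(s,t)$, the form $p_l\,dx\,dy$ is a constant times

$$q_l(A_l(s),B_l(t))\,A_l'(s)B_l'(t)\,ds\,dt.$$

Its coefficient is a product of real powers of rational functions. It therefore has a well-defined real order along each vertical and horizontal line of $\mathbb P^1\times\mathbb P^1$. Its orders along vertical lines are zero except for the following:

- Clayton: $\alpha_l$ along $s_l=\infty$;
- Joe: $-1-\alpha_l$ along $s_l=\infty$;
- t with $\rho=0$: $-1/2$ along $s_l=0$, and $(\nu_l-1)/2$ along $s_l=\infty$.

The same list holds for horizontal lines.

Lemma 3.3, used in these coordinates with $\mathbb E=\mathbb C(s,t)$, shows that each $p_l/p_1$ is rational. So corresponding orders differ by integers, and all the forms have the same lines of noninteger order. For Clayton there are two such lines, and they meet on the curve $Q_l=0$. In the other two families, two such lines meet off that curve.

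If $C_1$ is Clayton, it follows that every $C_l$ is Clayton and that $A_l,B_l$ fix $\infty$. Then $s_l+t_l$ is a constant multiple of $s+t$. As in Case 3a, $\alpha_l=\alpha_1$ for some $l\ge2$. For this $l$, the ratio $H_l/H_1$ is constant.

Now let $C_1$ be Joe, so that no $C_l$ is Clayton. If all the others were t copulas, their orders along $s=\infty$ would be at least $-1/2>-1-\alpha_1$. Every $p_l/p_1$ with $l\ge2$ would then vanish along that line, although a linear combination of them equals $1$. So some $C_l$ with $l\ge2$ is Joe.

The maps $A_l,B_l$ of this component fix $\infty$ and preserve the curve $st=1$, which forces $s_lt_l=st$. Also $\alpha_l-\alpha_1$ is an integer, and both numbers lie in $(0,1)$. Hence $C_l=C_1$ and $H_l=H_1$. □

**Lemma 3.7.** *Let $H_1,\dots,H_m$ be components with copulas in $\mathcal C$. Suppose that $\sum_jw_jp_j=0$ on a rectangle inside all their supports. Then there is a smaller rectangle on which $\sum w_jH_j=0$ over each class of agreeing components with a rigid copula.*

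*Proof.* Take $I'\times J'$ from Lemma 3.2 and fix a point in it. Replace the marginals by analytic arcs in $M$ and $N$ with the same values and first derivatives at that point. By (3.1), the relation still holds.

Divide the rigid indices into agreement classes for these arcs. Within a class, $H_l=\lambda_lH_j$ and $p_l=\lambda_lp_j$ for constants $\lambda_l$. If $\sum w_l\lambda_l\ne0$, then $p_j$ is a combination of densities outside its class, contrary to Proposition 3.6.

So at each point of $I'\times J'$ the rigid indices have a partition with the following properties for the original functions. Within each block, the copula is the same, $\sum w_lH_l=0$, and the equalities of Definition 2.2 hold at that point. For Clayton, we read the last condition as equality of the gradients of $\log H_l$.

These conditions are closed, and there are finitely many partitions. One partition therefore works on a whole rectangle. Each agreement class on that rectangle is a union of its blocks. □

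*Proof of Theorem 3.1.* Let $H_1$ have a rigid copula and no ties, and let $S$ be its support. Let $\sum_l\tilde\pi_l\tilde H_l$ be another representation, with supports $\tilde S_l$.

Every rectangle contains one whose sides avoid the endpoints of all marginal supports. On it, each component density is either zero or continuous and positive. So Lemma 3.7 applies to the difference of the two mixtures. Since the weights of each mixture are positive, we obtain:

(∗) Every rectangle in the support of a rigid component of either mixture contains a rectangle on which that component agrees with a component of the other mixture.

Let $\mathcal L$ be the set of $l$ such that $\tilde H_l$ agrees with $H_1$ on some rectangle. It is nonempty by (∗). Fix $l\in\mathcal L$, with agreement on $I_0\times J_0$, and take any rectangle $I\times J\subset\tilde S_l$.

By (∗), $\tilde H_l$ agrees with some $H_j$ on a rectangle $I'\times J'\subset I\times J_0$. Then $C_j=C_1$, and both $G_j$ and $G_1$ are tied to $\tilde G_l$ on $J'$. Since $H_1$ has no ties, $j=1$. Apply (∗) again inside $I'\times J$. The same argument, now with the first marginals, shows that the partner is again $H_1$.

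Thus $\tilde H_l$ agrees locally with $H_1$ on a dense open subset of $\tilde S_l$. It follows that $\tilde S_l\subset S$. By continuity of the functions and their gradients, they agree on all of $\tilde S_l$. In particular, $\tilde H_l=\lambda_lH_1$ there, with $\lambda_l>0$.

The function $\tilde H_l$ tends to zero at the left and lower edges of $\tilde S_l$, while $H_1>0$ on $S$. So $\tilde S_l$ and $S$ have the same lower left corner, possibly at infinity. The rectangles $\tilde S_l$, $l\in\mathcal L$, therefore have a nonempty intersection.

Lemma 3.7, applied to the class of $H_1$, now gives

$$\pi_1=\sum_{l\in\mathcal L}\tilde\pi_l\lambda_l\mathbb 1_{\tilde S_l}$$

on a dense subset of $S$. On the intersection every indicator equals one. Since all coefficients are positive, every indicator must equal one on that dense subset. Hence $\tilde S_l=S$, $\lambda_l=1$ and $\tilde H_l=H_1$ for each $l\in\mathcal L$. Components are distinct, so $\mathcal L$ has one element and its weight is $\pi_1$. This proves part 1.

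For part 2, subtract the components supplied by part 1. Either no mass remains, or what remains is a single component in both representations. □

**Remark 3.8.** Some condition on ties is necessary. Let $F_1,F_2$ have the same value and the same positive density at $x_0$, and let them differ on both sides of $x_0$. Exchanging them to the right of $x_0$ leaves $\frac12C(F_1,G)+\frac12C(F_2,G)$ unchanged, for every copula $C$.

For Gaussian copulas with nonzero correlations and marginal supports $\mathbb R$, the ambiguity can be described exactly, with ties allowed. Two such mixtures are equal if and only if they have the same measure

$$\sum_j\pi_j\,\delta_{(\rho_j,F_j(x),G_j(y))}$$

for every $(x,y)$. Lemma 3.7 gives this equality on a dense set, and weak continuity extends it to the plane. The converse follows from (1.1).

### 3.2 The Frank copula

**Theorem 3.9.** *Let $\theta>0$. Put $\theta_1=-\log(2-e^{-\theta})<0$ and $\theta_2=\theta+\theta_1>0$.*

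1. *Every component with Frank parameter $\theta$ is a mixture of two Frank components with parameters $\theta_1,\theta_2$ and weights $-\theta_1/\theta,\ \theta_2/\theta$. There is an example in which all six marginals are log-concave.*
2. *There are two different two-component mixtures with the same distribution, each with Frank parameters $\theta,\theta_2$ and log-concave marginals supported on $\mathbb R$.*

*Proof.* For $a,b\in\mathcal F$ and $0\ne r<1$, put

$$\Lambda_r(a,b)=\frac{\log\{1-r\,a(x)b(y)\}}{\log(1-r)}.$$

By Table 2.1, these are exactly the components with Frank parameter $-\log(1-r)$. Take $r=1-e^{-\theta}$ and $\pi=-\theta_1/\theta$. The identity $1-r^2a^2b^2=(1-rab)(1+rab)$ gives

$$\Lambda_r(a,b)=\pi\Lambda_{-r}(a,b)+(1-\pi)\Lambda_{r^2}(a^2,b^2). \tag{3.5}$$

Now let both $a$ and $b$ be the logistic distribution function. The marginal densities of the three terms are proportional to

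$$\frac{e^x}{(1+e^x)\{1+(1-r)e^x\}},\qquad \frac{e^x}{(1+e^x)\{1+(1+r)e^x\}},$$

$$\frac{e^{2x}}{(1+e^x)\{1+(1-r)e^x\}\{1+(1+r)e^x\}}.$$

They are log-concave because $\log(1+ce^x)$ is convex for $c>0$. This proves part 1.

Write this example of (3.5) as $H=\pi H_1+(1-\pi)H_2$. The marginals of $H_1$ are symmetric about $x_1=-\frac12\log(1+r)$. Those of $H$ are symmetric about $-\frac12\log(1-r)\neq x_1$. Let a bar denote reflection of a distribution through $(x_1,x_1)$.

Frank copulas are radially symmetric [Nelsen, 2006]. So reflection preserves the copulas, and $\bar H_1=H_1$. Subtracting the reflected identity from the original one gives

$$H+(1-\pi)\bar H_2=\bar H+(1-\pi)H_2.$$

Divide by $2-\pi$. The two mixtures differ because $H\ne\bar H$ and $H\ne H_2$. □

So the two-component Frank model of Boonpatcharanon [2019, Chapter 7] is not identifiable. This does not show that the particular fit reported there is ambiguous. The next theorem shows that, among shortest representations, ambiguity is exceptional.

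### 3.3 Analytic copulas and generic marginals

Let $F_1,\dots,F_k\in\mathcal F$ have a common support. Call them *analytically independent* if no nonzero real analytic function on a connected open subset of $\mathbb R^k$ vanishes along $(F_1,\dots,F_k)$ on an interval of that support.

**Theorem 3.10.**

1. *Consider representations with marginals in $\mathcal F$ and arbitrary copulas with positive real analytic densities on $(0,1)^2$. Suppose that at most one copula in (1.1) is the independence copula. Suppose also that the $F_j$ have a common support and are analytically independent, and likewise the $G_j$. Then $H$ has no other representation with at most $k$ components.*
2. *Among $k$-tuples of log-concave densities, with the $L_1$ metric, the analytically independent tuples with support $\mathbb R$ contain a dense $G_\delta$ set.*

*Proof of part 1.* Take a second representation with at most $k$ components. Take any rectangle in the common support $S$, and shrink it to avoid the endpoints of all marginal supports. Apply Lemma 3.2 to the components that are positive there. Write $(u,\tilde u)$ for the coordinates on $M$ and $(v,\tilde v)$ for those on $N$.

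By part 1 of that lemma, applied to the minors, the projection $M\to u$ attains its maximal rank at a point of the curve. Near that point its image is an analytic submanifold containing an arc of $(F_1,\dots,F_k)$. So the rank is $k$. The same holds for $N$. Shrink both manifolds so that the ranks are $k$ throughout.

Let $D=\operatorname{diag}(\pi_jc_j)$ and $\tilde D=\operatorname{diag}(\tilde\pi_l\tilde c_l)$. By (3.1),

$$\sum_jD_{jj}\,du_j\otimes dv_j=\sum_l\tilde D_{ll}\,d\tilde u_l\otimes d\tilde v_l.$$

The left side has rank $k$. Hence the right side has $k$ terms, and $d\tilde u=A\,du$ and $d\tilde v=B\,dv$ for invertible analytic matrices $A$ on $M$ and $B$ on $N$. Thus $D=A^{T}\tilde DB$.

We now use an eigenvector argument of the kind familiar from latent structure analysis [Anderson, 1954]. For $m,m'\in M$ and $n,n'\in N$, put

$$\Delta=D(m,n)D(m',n)^{-1}D(m',n')D(m,n')^{-1},$$

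and define $\tilde\Delta$ in the same way. Then $\Delta A(m)^T=A(m)^T\tilde\Delta$.

The $j$th diagonal entry of $\Delta$ is an analytic function of $(u_j,u_j',v_j,v_j')$ alone. It is constant only if $c_j$ factorizes, that is, only for the independence copula. So the entries are distinct on a dense set of quadruples. For these, each row of $A(m)$ has exactly one nonzero entry.

By continuity and invertibility, the nonzero entries follow one permutation $l\mapsto j(l)$ throughout $M$. The matrix $B$ has the same pattern. On a smaller rectangle, therefore, $\tilde\pi_l\tilde p_l=\pi_{j(l)}p_{j(l)}$. Moreover, $\tilde F_l$ and $\tilde G_l$ are nonconstant analytic functions of $F_{j(l)}$ and $G_{j(l)}$ there.

Call such a rectangle good. Two good rectangles with overlapping first sides, or overlapping second sides, have the same permutation by analytic independence. Fix a good rectangle $I_0\times J_0$. Given $I\times J\subset S$, choose a good $I'\times J'\subset I\times J_0$, and then a good rectangle inside $I'\times J$. This shows that one permutation works on a dense subset of $S$. By continuity it works on $S$, and $H$ has no mass elsewhere. □

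*Proof of part 2.* The space is complete by Lemma A.2. Convolving with a narrow normal density, multiplying by a wide one and normalizing shows that positive analytic densities with $(\log f)''<0$ are dense. Having support $\mathbb R$ is thus a dense $G_\delta$ condition.

Fix a compact interval $I$, a polydisc $\mathcal D$ with real centre, and $\epsilon>0$, all with rational data. Let $\mathcal D'$ be the closed concentric polydisc of half the radius. Let $Z$ be the set of tuples $F=(F_1,\dots,F_k)$ for which $F(I)\subset\mathcal D'$ and $\Xi\circ F=0$ on $I$, for some holomorphic $\Xi$ with

$$\sup_{\mathcal D}|\Xi|\le1,\qquad\max_{\mathcal D'}|\Xi|\ge\epsilon.$$

Each $Z$ is closed by Montel's theorem. These countably many sets cover the analytically dependent tuples with support $\mathbb R$. It remains to show that $Z$ has empty interior.

Start from an analytic tuple as above and an interior point $x_0$ of $I$. For $x$ slightly above $x_0$, put $h_1=x-x_0$ and $h_j=\exp(-1/h_{j-1})$. Extend $h_2,\dots,h_k$ to smooth compactly supported functions. Replace $F_j$ by $F_j+\delta h_j$ for $j\ge2$. For small $\delta>0$, the densities remain log-concave.

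In the local analytic coordinates

$$F_1^{-1}(u_1)-x_0,\qquad u_j-F_j(F_1^{-1}(u_1))\quad(j\geq2),$$

the new curve is $(h_1,\delta h_2,\dots,\delta h_k)$. Each coordinate is smaller than every power of the previous one as $x\downarrow x_0$. Along this curve, a nonzero convergent power series is therefore asymptotic to one of its monomials, so it does not vanish identically. The new tuple lies outside $Z$. □

## 4 Estimation with log-concave marginals

### 4.1 Define estimators

For each family in Table 2.1, fix a compact, possibly empty, set of parameter values. We allow the independence values $\theta=1$ for Gumbel and Joe and $\theta=0$ for Frank. Let $\mathcal P_l$ be the set of mixtures with at most $l$ components, these copulas, and log-concave marginals.

We observe $n$ independent draws from $P_0\in\mathcal P_k$, given by (1.1), with empirical measure $\mathbb P_n$. We use the following condition.

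**(U)** $P_0$ has no other representation in $\mathcal P_k$.

It holds under the conditions of Theorem 3.1, part 2, or of Theorem 3.10, part 1.

The mixture likelihood is unbounded, so we use a minimum distance estimator. Distances over unions of intervals appear in Devroye and Lugosi [2001] and Chan et al. [2014]. Let $\mathcal A_m$ consist of the products $A\times B$ in which one factor is an interval and the other is a union of at most $m$ intervals. Here intervals may be of any type. Put

$$\|\mu\|_*=\sup_{m\ge1}\ m^{-1/2}\sup_{E\in\mathcal A_m}|\mu(E)|.$$

Let $\hat k$ be the least $l$ for which

$$\inf_{P\in\mathcal P_l}\|\mathbb P_n-P\|_*\le\sqrt{(\log n)/n},$$

with $\hat k=1$ if there is none. Let $\hat P\in\mathcal P_{\hat k}$ come within $1/n$ of this infimum. Its weights and component densities are written $\hat\pi_j$ and $\hat p_j$. A new observation is assigned to the component that maximizes $\hat\pi_j\hat p_j$. Probabilities are outer probabilities where necessary.

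### 4.2 Consistency

**Theorem 4.1.** *In the model of Section 4.1, assume (U). Then $\hat k=k$ with probability tending to one, and $\|\hat P-P_0\|_*=O_p(n^{-1/2})$. After relabelling,*

$$\sum_{j=1}^k\Big(|\hat\pi_j-\pi_j|+\int|\hat p_j-p_j|\Big)\to0$$

*in probability. The misclassification probability converges in probability to that of the Bayes rule.*

*Proof.* By Sauer's lemma, $\mathcal A_m$ picks out at most $2(eN/2m)^{2m}(eN/2)^2$ subsets of $N\ge2m$ points. Its VC dimension is therefore $O(m)$. Lemma A.3 gives a constant $c$ such that

$$\Pr\big\{\|\mathbb P_n-P_0\|_*>(c+\lambda)n^{-1/2}\big\}\le\sum_{m\ge1}e^{-2\lambda^2m}. \tag{4.1}$$

Next, let $P_n\in\mathcal P_l$, with $l\le k$, satisfy $\|P_n-P_0\|_*\to0$. Pass to a subsequence along which the families are fixed and the weights and parameters converge. A component whose weight has a positive limit is tight, because it is dominated by a fixed multiple of $P_n$. Its weak limits are dominated by a multiple of $P_0$, so they have densities. By Lemma A.2, along a further subsequence its marginal densities converge almost everywhere to log-concave densities.

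The limit is a representation of $P_0$ with at most $l$ components. By (U), $l=k$ and the limit is (1.1). Scheffé's lemma gives $L_1$ convergence of the component densities.

In particular, $P_0$ is at positive distance from $\mathcal P_{k-1}$. Together with (4.1), this gives $\Pr(\hat k=k)\to1$. On that event,

$$\|\hat P-P_0\|_*\le2\|\mathbb P_n-P_0\|_*+1/n.$$

The subsequence argument then gives convergence of the weights and components. The excess misclassification probability is at most $\sum_j\int|\hat\pi_j\hat p_j-\pi_jp_j|$. □

### 4.3 Rate of convergence

Now let the model contain only Gaussian copulas. Write $s_j=\Phi^{-1}(F_j)$, $t_j=\Phi^{-1}(G_j)$ and $\kappa_j=\rho_j/(1-\rho_j^2)$. Let $I_0\times J_0$ be a compact rectangle with nonempty interior, contained in the support of every true component. We need two conditions.

**(R1)** For every $x\in I_0$, the $k$ conditional distribution functions of $Y$ given $X=x$ are linearly independent on $J_0$. The same holds with the coordinates exchanged.

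**(R2)** No two of the functions $\kappa_js_j'(x)t_j'(y)$ coincide on an open subset of $I_0\times J_0$.

**Theorem 4.2.** *In the model of Section 4.1 with Gaussian copulas, assume (U), (R1), (R2), and $\rho_j\ne0$ for all $j$. Then, after relabelling, for each $j$,*

$$|\hat\pi_j-\pi_j|+|\hat\rho_j-\rho_j|+\sup_{I_0}|\hat F_j-F_j|+\sup_{J_0}|\hat G_j-G_j|=O_p(n^{-1/2}),$$

$$\int_{I_0}|\hat f_j-f_j|+\int_{J_0}|\hat g_j-g_j|+\int_{I_0\times J_0}|\hat p_j-p_j|=O_p(n^{-2/5}).$$

The proof needs a linearized form of identifiability. Put $w=(\pi,\rho)$ and

$$\mathcal H(w,u,v)=\sum_j\pi_jC_{\rho_j}(u_j,v_j).$$

Write $F=(F_j)_j$ and $G=(G_j)_j$. On $\mathbb R^{2k}\times C(I_0)^k\times C(J_0)^k$, with the supremum norm, define

$$T(\dot w,A,B)(x,y)=\mathcal H_w\cdot\dot w+\mathcal H_u\cdot A(x)+\mathcal H_v\cdot B(y),$$

where the gradients are evaluated at the true $(w,F(x),G(y))$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.2, there is $c>0$ such that $\sup_{I_0\times J_0}|Tz|\ge c\|z\|$ for all $z$.*

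*Proof.* The entry $\mathcal H_{u_j}$ is $\pi_j$ times the $j$th conditional distribution function. By (R1) and compactness, there are $y_1,\dots,y_r\in J_0$ such that

$$W(x)=\big(\mathcal H_{u_j}(x,y_i)\big)_{i,j}$$

has rank $k$ for all $x\in I_0$. With $W^+=(W^TW)^{-1}W^T$ and $z=(\dot w,A,B)$,

$$A(x)=W^+(x)\Big(Tz(x,y_i)-\mathcal H_w(x,y_i)\cdot\dot w-\mathcal H_v(x,y_i)\cdot B(y_i)\Big)_{i\le r}. \tag{4.2}$$

There is a similar formula for $B$.

Suppose that $\|z_n\|=1$ and $Tz_n\to0$. Along a subsequence, $\dot w_n$ and the finitely many values of $A_n,B_n$ in these formulas converge. The formulas then show that $z_n$ converges to some $z\ne0$ with $Tz=0$. They also show that the limits $A,B$ are $C^1$. We prove that such a $z$ cannot exist.

Put $a_j=A_j/\Phi'(s_j)$ and $b_j=B_j/\Phi'(t_j)$. The equation $Tz=0$ reads

$$\sum_j\pi_j\Big(\frac{\dot\pi_j}{\pi_j}+\dot\rho_j\partial_\rho+a_j\partial_s+b_j\partial_t\Big)\Phi_{\rho_j}(s_j,t_j)=0.$$

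Inside any given subrectangle, apply Lemma 3.2 to the curves $(s_j,a_j)_j$ and $(t_j,b_j)_j$. By (R2), we can choose a base point at which the numbers $\kappa_js_j't_j'$ are distinct. Pass to analytic arcs there. We may then regard $a_j$ as a function of $s_j$, and $b_j$ as a function of $t_j$.

Let $\ell$ be the logarithm of the density of $\Phi_\rho$. Applying $\partial_x\partial_y$ gives $\sum_j\pi_jp_jL_j=0$, where

$$L_j=\frac{\dot\pi_j}{\pi_j}+\dot\rho_j\ell_\rho+a_j'(s_j)+a_j\ell_s+b_j'(t_j)+b_j\ell_t\in\mathbb K.$$

By the choice of base point and Lemma 3.4, no ratio $p_j/p_l$ with $j\neq l$ lies in $\mathbb K$. Lemma 3.3 gives $L_j=0$ for each $j$. Taking the mixed derivative in $(s_j,t_j)$ gives

$$\dot\rho_j\,\frac{d\kappa_j}{d\rho_j}+\kappa_j\{a_j'(s_j)+b_j'(t_j)\}=0.$$

Since $\kappa_j\ne0$, both $a_j$ and $b_j$ are affine.

Thus $L_j$ is the constant $\dot\pi_j/\pi_j$ plus a combination of the five scores of the bivariate normal family. It is a polynomial, so it vanishes everywhere. These scores have mean zero and a nonsingular covariance matrix. Hence $\dot\pi_j=\dot\rho_j=0$ and $a_j=b_j=0$.

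The original $A$ and $B$ therefore vanish at a dense set of base points. So $z=0$, a contradiction. □

*Proof of Theorem 4.2.* Let $\delta=\|(\hat w-w,\hat F-F,\hat G-G)\|$. Theorem 4.1 and its proof give $\delta=o_p(1)$. The function $\mathcal H$ is smooth near the compact set of true arguments. Taylor's formula and Lemma 4.3 give

$$c\,\delta\le\|\hat P-P_0\|_*+O(\delta^2).$$

Hence $\delta=O_p(n^{-1/2})$, which is the first assertion.

For the second, let

$$R(x)=\big((\hat H-H)(x,y_i)\big)_{i\le r},\qquad \zeta=\big(\hat w-w,\ ((\hat G-G)(y_i))_{i\le r}\big).$$

Integrating the gradient of $\mathcal H$ along a segment gives $R=\bar W(\hat F-F)+\bar V\zeta$, where $\bar W=W+O(\delta)$. For small $\delta$, therefore,

$$\hat F-F=\bar W^+(R-\bar V\zeta). \tag{4.3}$$

The matrices $\bar W^+$ and $\bar V$ are uniformly bounded Lipschitz functions of $(\hat F(x),F(x))$. Since distribution functions are monotone, their total variations on $I_0$ are uniformly bounded.

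Partition $I_0$ into at most $2m$ intervals $E_a$. Group the increments of each coordinate of $R$ by sign. Their absolute values then sum to at most $2\sqrt{2m}\,\|\hat P-P_0\|_*$. By (4.3),

$$\sum_a\Big|\int_{E_a}(\hat f_j-f_j)\Big|\le c'\big(\sqrt m\,\|\hat P-P_0\|_*+\delta\big), \tag{4.4}$$

where $c'$ does not depend on the partition.

We now use log-concavity. Concave functions that converge almost everywhere on an open interval to a finite limit converge locally uniformly. So, by Lemma A.2, with probability tending to one $|\log\hat f_j|$ is bounded by a fixed constant on a neighbourhood of $I_0$. Its derivative is then monotone and uniformly bounded on $I_0$. It follows that the derivative of $h=\hat f_j-f_j$ has total variation at most a constant $V$ on $I_0$.

Let $h_m$ interpolate $h$ linearly on $m$ equal cells. Then $\int_{I_0}|h-h_m|\le V|I_0|^2m^{-2}$. Split each cell where $h_m$ changes sign, and apply (4.4) to the resulting partition. This gives

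$$\int_{I_0}|h|\le\sum_a\Big|\int_{E_a}h\Big|+\frac{2V|I_0|^2}{m^2}=O_p\Big(\sqrt{m/n}+m^{-2}\Big).$$

Take $m=\lceil n^{1/5}\rceil$. The same argument applies to $\hat g_j$. Finally, $c_\rho(u,v)$ is bounded and Lipschitz on compact subsets of its domain, which gives the bound for $\hat p_j$. □

### 4.4 Regularity conditions

The functions in (R2) are the local dependence functions of Holland and Wang [1987]. Neither (R1) nor (R2) requires separation, or any smoothness beyond log-concavity.

As an example, take a normal mixture with nonzero correlations in which each of the three entries of the precision matrix differs between any two components. The conditional variances are then distinct, which gives (R1) on every rectangle. The functions in (R2) are minus the off-diagonal precision entries, so (R2) holds. A tie would force two corresponding diagonal entries to be equal, so (U) follows from Theorem 3.1.

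Normal mixtures with a common covariance matrix fail (R2). Theorems 3.1 and 4.1 still cover them when the correlation is nonzero and any two means differ in both coordinates.

## 5 Further research

Mixtures with several nonrigid components are covered here only for generic marginals. It remains open whether t copulas with even degrees of freedom, and Clayton copulas with $1/\theta\in\mathbb N$, are identifiable for all marginals without ties.

The rates are proved only for Gaussian copulas, and for the densities only on a compact rectangle. Rates for the other families and in the tails need further arguments. We have also not given an algorithm for the minimum distance estimator, and our results make no claim about the EM iteration.

## A Appendix: quoted lemmas

**Lemma A.1.** [Ax, 1971] *Let $z_1,\dots,z_m$ be germs of analytic functions of several complex variables that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})$ has transcendence degree over $\mathbb C$ at least $m$ plus the generic rank of the Jacobian of $(z_1,\dots,z_m)$.*

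**Lemma A.2.** [Cule and Samworth, 2010, Proposition 2] *Suppose that distributions with log-concave densities $f_n$ converge weakly to a distribution with a density. Then that density has a log-concave version $f$, and $f_n\to f$ almost everywhere and in $L_1$.*

**Lemma A.3.** [Devroye and Lugosi, 2001, Chapters 2–4] *Let $\mathcal A$ be a class of sets of VC dimension $V\geq1$, and let $Z=\sup_{E\in\mathcal A}|(\mathbb P_n-P_0)(E)|$. Then $\mathrm EZ\le c\sqrt{V/n}$ for a universal constant $c$, and $\Pr(Z>\mathrm EZ+\epsilon)\le e^{-2n\epsilon^2}$ for every $\epsilon>0$.*
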